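# The Worst-Case Fidelity of Elmore Wiresizing for Interconnects with Multiple Sources

Claude

*Autonomous unpublished manuscript*

This paper determines how much true delay can be lost by sizing the wires of a multisource net optimally under the Elmore model. The true delay is the 50% step-response delay of the RC tree, with resistive drivers and arbitrary pin loads. For the maximum delay over all source-sink pairs, an Elmore-optimal solution is within a factor $\kappa=1+1/(2\ln2)=1.7213\ldots$ of the true optimum. This constant is best possible for every number of sources and every width library whose largest width is at least $\kappa$ times its smallest. For the average delay over all pairs of an $n$-pin net, the worst-case factor is $\Theta(n)$ for every fixed library of at least two widths. With the library $\{W,\dots,5W\}$, the Elmore-optimal sizing of a straight bus can be more than $0.29n$ times slower than the minimum-width solution. Cong and He estimated a loss below 0.06% on their test nets, and these results show how far such a statement can be made a guarantee. The upper bounds follow from a sharp inequality for RC trees: the Elmore delay of a node exceeds its 50% delay by at most $1/(2\ln 2)$ times the largest 50% delay in the tree.

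Categories and Subject Descriptors: B.7.2 [**Integrated Circuits**]: Design Aids

General Terms: Performance, Theory

Additional Key Words and Phrases: Delay bounds, Elmore delay, fidelity, multisource net, RC tree, wiresizing

## 1. INTRODUCTION

Wiresizing algorithms commonly minimize the Elmore [1948] delay, although the designer cares about the time at which a sink reaches half of the supply voltage. The two delays can differ greatly, especially at a sink near the driver when resistance shields a large load [Alpert et al. 2000]. Two kinds of evidence support the Elmore model nonetheless.

The first kind is experimental. Boese et al. [1993] proposed judging a delay model by its *fidelity*, that is, by the true quality of the designs it selects, and they measured fidelity for routing topologies. Cong and He [1996] gave an exact algorithm for minimizing a weighted sum of Elmore delays in a multisource interconnect tree (MSIT), and they measured fidelity for wiresizing. From SPICE rankings on six microprocessor nets, they estimated that the Elmore optimum is within 0.06% of the true optimum. They also asked for an exact algorithm for the maximum Elmore delay with discrete widths. What either algorithm can guarantee for the circuit depends on the worst-case fidelity.

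The second kind consists of delay bounds. Gupta et al. [1997] gave the Elmore delay as an upper bound on the 50% delay of an RC tree. Rubinstein et al. [1983] gave bounds in both directions. Their bounds involve a time constant summed over all branches, which can be arbitrarily larger than every delay in the tree.

A bound independent of the tree follows from the standard restart argument for hitting times [Aldous and Fill 2002, Ch. 2]. If all nodes reach 50% by time $D$, then the largest remaining voltage swing at least halves in every interval of length $D$. Hence no Elmore delay exceeds $2D$, and minimizing the maximum Elmore delay loses a factor of at most 2. We know of no better earlier guarantee, and of no earlier worst-case lower bound on this loss for wiresizing.

In this paper we find the worst-case loss in the circuit model of Cong and He.

- For the maximum delay over all source-sink pairs, the worst-case factor is exactly $\kappa=1+1/(2\ln2)$, provided the library spans a ratio of at least $\kappa$. An exact algorithm for their open problem can therefore be 72% off, and is never more than 72.14% off.
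- For the average delay over all pairs of $n$ pins, the worst-case factor is $\Theta(n)$. With arbitrary weights it is unbounded on three pins. Both statements hold for every fixed library of at least two widths.

The examples use one layer of any given technology. They use very unequal pin loads, which the formulation of Cong and He permits but their experiments did not use. They therefore do not contradict those measurements.

The main tool is a sharp two-sided delay bound (Theorem 1). Its proof uses the infinite divisibility of mixtures of exponential distributions [Steutel 1967; Bondesson 1992]. It also integrates along a curve on which the exponent of a transform is nearly real, a technique used by Kwaśnicki [2019] for processes with completely monotone jumps.

One side of Theorem 1 is the bound of Gupta et al., and we do not claim it as new. Their argument passes through the mean-median-mode inequality, which fails for some skewed unimodal distributions [Abadir 2005]. Our proof gives their bound without it.

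Section 2 defines the delays and the fidelity ratio. Section 3 presents the two-sided bound. Sections 4 and 5 treat the maximum delay and the weighted delay, and Section 6 lists open questions. All proofs are in the Appendix.

## 2. PROBLEM FORMULATION

### 2.1 Elmore Delay and 50% Delay

An *RC tree* is rooted at an ideal unit step source. Every other node $x$ has an initially uncharged capacitance $C_x>0$ to ground and a resistance $R_x>0$ to its parent. Let $P(x)$ be the set of nonroot nodes on the path from the root to $x$, including $x$. The transfer function to $x$ is

$$H_x(s)=\prod_{y\in P(x)}\frac1{1+R_yY_y(s)},\qquad Y_y(s)=sC_y+\sum_{k\text{ child of }y}\frac{Y_k(s)}{1+R_kY_k(s)}. \tag{1}$$

The voltage $v_x(t)$ increases strictly from 0 to 1. The *50% delay* $d_x$ is defined by $v_x(d_x)=1/2$. The *Elmore delay* is

$$T_x=-H_x'(0)=\sum_{y\in P(x)}R_y\cdot(\text{capacitance of the subtree rooted at }y). \tag{2}$$

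Thus $v_x$ is a distribution function with median $d_x$ and mean $T_x$.

### 2.2 Fidelity Ratio

We use the model of Cong and He [1996]. An MSIT is a routing tree with pins $N_1,\dots,N_n$, where $n\ge2$ and every leaf is a pin. Some pins are sources. One source is active at a time, and all other pins are then sinks. Each source has a positive driver resistance, and each pin has its own capacitance.

Each segment of the tree is divided into *unisegments*. A wiresizing solution $\mathcal W$ gives each unisegment a width from a library $W_1<\dots<W_r$. We write $\omega=W_r/W_1$. A unisegment of length $l$ and width $w$ is a $\pi$-circuit with resistance $r_0l/w$ and capacitance $(c_0w+c_1)l$. The constants $r_0,c_0>0$ and $c_1\ge0$ form the *technology*.

A solution and an active source $N_i$ determine an RC tree. Let $T^{ij}$ and $d^{ij}$ be its two delays at sink $N_j$. The *maximum objective* is the maximum over all source-sink pairs $(i,j)$. The *weighted objective* is the sum over these pairs with weights $\lambda^{ij}\ge0$ of total 1. For either objective, $T(\mathcal W)$ and $d(\mathcal W)$ denote its value under the Elmore delay and the 50% delay.

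*Formulation 1.* Given an MSIT, a library and an objective, let $\mathcal W^*$ minimize $T$. The *fidelity ratio* of $\mathcal W^*$ is

$$d(\mathcal W^*)\big/\min_{\mathcal W}d(\mathcal W).$$

Our upper and lower bounds hold for every Elmore-optimal solution, so tie-breaking plays no role.

## 3. PROPERTIES OF RC TREE RESPONSES

### 3.1 Decomposition of a Step Response

*Definition 1.* A *profile* $\xi$ is a finite sum of indicator functions $\mathbf 1_{[a,b)}$ with $0<a<b\le\infty$. It is *full* if at least one of the intervals is unbounded. We write $X[\xi]$ for a nonnegative random variable with

$$\mathbb E\,e^{-sX[\xi]}=\exp\left(-\int_0^\infty\frac{s}{\rho+s}\,\frac{\xi(\rho)}{\rho}\,d\rho\right). \tag{3}$$

Let $\mathrm{Exp}(a)$ denote an exponential variable of rate $a$. For $\xi=\mathbf 1_{[a,b)}$, the right side of (3) is $(1+s/b)/(1+s/a)$. So $X[\mathbf 1_{[a,b)}]$ is 0 with probability $a/b$ and is $\mathrm{Exp}(a)$ otherwise. In particular, $X[\mathbf 1_{[a,\infty)}]=\mathrm{Exp}(a)$.

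Adding profiles corresponds to adding independent variables. Hence $X[\xi]$ exists for every profile, and it increases stochastically when $\xi$ increases. Its mean is $\int\xi(\rho)\rho^{-2}d\rho$. If $\xi$ is full, it has a positive density on $(0,\infty)$. In all sums of random variables below, the summands are independent.

LEMMA 1. *For each nonroot node $x$ of an RC tree, there is a full profile $\xi^x$ such that $v_x$ is the distribution function of $X[\xi^x]$. The profiles increase along every path leaving the root.*

Consequently, the largest 50% delay in an RC tree occurs at a leaf.

### 3.2 Two-Sided Delay Bound

THEOREM 1. *In any RC tree, let $D=\max_y d_y$. Then every nonroot node $x$ satisfies*

$$d_x\;\le\;T_x\;\le\;d_x+\frac{D}{2\ln2}.$$

*In particular, $D\le\max_xT_x\le\kappa D$.*

To prove the second inequality, we cut the profile of $x$ into a slow part and a fast part, placing the cut so that the slow part is zero with probability exactly $1/2$. We show that the mean of the fast part is at most $d_x$. We then show that the mean of the slow part is at most $D/(2\ln2)$, because otherwise some node would still be below 50% at time $D$. The net of Section 4 shows that neither inequality can be improved.

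## 4. FIDELITY FOR THE MAXIMUM DELAY

THEOREM 2. *Consider the maximum objective.*

(a) *Every Elmore-optimal solution of every MSIT has fidelity ratio at most $\kappa$.*

(b) *Fix a technology, a library with $\omega\ge\kappa$, an integer $q\ge1$ and $\varepsilon>0$. There is an MSIT with $q$ sources in which every Elmore-optimal solution has fidelity ratio greater than $\kappa-\varepsilon$.*

Part (b) covers every library containing $W$ and $2W$. The proof of part (a) uses no property of the set of feasible designs. It therefore remains valid with several layers, continuous widths, an area budget, or a free choice of tree topology.

The net for part (b) is built from ladders. Fix an integer $K$ and a large number $\gamma$. A *ladder of value $a$ at width $w$* is a path of $K$ segments. At width $w$, its $j$th segment has resistance $a\gamma^j/K$, and this segment ends at a sink of capacitance $\gamma^{-j}$. For large $\gamma$ and $K$, a ladder delays a signal by almost exactly $a$ and presents almost no load.

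```
N_q -- ... -- N_1 -------- P -------- Q
               |           |
            ladder 1    ladder 2
               |           |
              A_1         A_2
```
Fig. 1. The net for Theorem 2(b).

Fix $0<a<\kappa$. The net of Figure 1 has the following parts.

1. The sources $N_1,\dots,N_q$ lie on a path whose segments have resistance $1/\gamma$ at width $W_1$. Each source has driver resistance $1/\gamma$ and capacitance $1/\gamma$.
2. The segments $N_1P$ and $PQ$ each have resistance 1 at width $W_r$. The sinks $P$ and $Q$ have capacitances $1/\gamma$ and $1/(2\ln2)$.
3. Ladder 1 runs from $N_1$ to $A_1$ and has value $a$ at width $W_1$.
4. Ladder 2 runs from $P$ to $A_2$ and has value 1 at width $W_r$.

The unit of capacitance is chosen large compared with the wire capacitances.

At maximum width, the voltage at $P$ jumps almost at once to 50%. Sink $A_2$ therefore has 50% delay near 1, although its Elmore delay is near $\kappa$. The Elmore model regards $A_2$ as critical and narrows ladder 1 to relieve the driver. This raises the 50% delay of $A_1$ to nearly $a$.

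## 5. FIDELITY FOR THE WEIGHTED DELAY

For $\omega>1$, define

$$\varphi(\omega)=\Bigl(1+\frac1\omega\Bigr)\ln\frac{2\omega}{\omega+1}>0.$$

THEOREM 3. *Consider the weighted objective.*

(a) *Suppose that $\beta>0$ and $\lambda^{ij}\ge\beta\sum_k\lambda^{ik}$ for all source-sink pairs $(i,j)$. Then every Elmore-optimal solution has fidelity ratio at most $1+1/(2\beta\ln2)$. For equal weights on an $n$-pin net, this bound is $1+(n-1)/(2\ln2)$.*

(b) *Fix a technology, a library with $\omega>1$, and $n\ge3$. There is an $n$-pin MSIT, with every pin a source and all weights equal, in which every Elmore-optimal solution has fidelity ratio greater than $n\varphi(\omega)/(3\ln2)$.*

(c) *Fix a technology, a library with $\omega>1$, and $0<\beta\le1/2$. There is a three-pin net satisfying the hypothesis of (a) in which every Elmore-optimal solution has fidelity ratio greater than $\varphi(\omega)/(2\beta\ln2)$.*

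*In (b) and (c), the minimum-width solution already beats the Elmore optimum by the stated factor.*

For the library $\{W,\dots,5W\}$ of Cong and He, $\varphi(5)/(3\ln2)=0.2947\ldots$. At $n=19$, the size of their largest net, the factor in (b) exceeds 5.5.

The net is a straight bus with pins $N_1,\dots,N_n$ in this order. All driver resistances are 1. Pin $N_n$ has capacitance 1, and the other pins have capacitance $1/\gamma$. At width $W_1$, the last segment has resistance 1 and the others have resistance $1/\gamma$. Let $R\in[1/\omega,1]$ be the resistance of the last segment after sizing. Table I gives the delays in the limit of negligible wire capacitance and large $\gamma$.

Table I. Limiting Delays on the Bus

| Pair $(i,j)$ | Transfer function | $T^{ij}$ | $d^{ij}$ |
|---|---|---|---|
| $i,j<n$ | $(1+sR)/(1+s(1+R))$ | $1$ | $(1+R)\ln\frac2{1+R}$ |
| $j=n$ | $1/(1+s(1+R))$ | $1+R$ | $(1+R)\ln2$ |
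| $i=n$ | $1/(1+s)$ | $1$ | $\ln2$ |

A narrow last segment shields the light pins from the heavy one. The Elmore model does not see this benefit, and it widens the segment.

## 6. CONCLUSIONS AND FUTURE WORK

The worst-case fidelity of Elmore wiresizing depends on the objective. For the maximum delay over all pairs it is exactly $1+1/(2\ln2)$ whenever the library spans at least that ratio. For the average delay it grows linearly with the number of pins, and an Elmore-optimal sizing can be much slower than no sizing.

Three questions remain open. The first is the leading constant for the average delay, which Theorem 3 places between 0.29 and 0.73 for the library $\{W,\dots,5W\}$. The second is the exact constant for the maximum delay when every pin is a source. The upper bound $\kappa$ holds there, but the ladders of Figure 1 contain pins that only receive. The third is how both ratios depend on the spread of the pin loads.

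## APPENDIX

We first establish the properties of profiles and prove Theorem 1. We then describe the limits used in the examples and prove Theorems 2 and 3.

### Properties of Profiles

Let $y$ be a nonroot node with parent $p$. The vector $\mathbf v$ of voltages in the subtree rooted at $y$ satisfies

$$\mathbf C\mathbf v'=-\mathbf G\mathbf v+R_y^{-1}v_p\,\mathbf e_y,\qquad \mathbf G\mathbf 1=R_y^{-1}\mathbf e_y. \tag{4}$$

Here $\mathbf C$ is the diagonal capacitance matrix, and $\mathbf G$ is the conductance matrix of the subtree with $p$ grounded. The matrix $\mathbf G$ is symmetric and positive definite, with nonpositive off-diagonal entries. Let $\alpha_y>0$ be the least eigenvalue of $\mathbf G\phi=\alpha\mathbf C\phi$. It has a nonnegative eigenvector, since replacing $\phi$ by $|\phi|$ does not increase the Rayleigh quotient.

PROOF OF LEMMA 1. By (4), $H_y/H_p=R_y^{-1}\mathbf e_y^{\mathsf T}(s\mathbf C+\mathbf G)^{-1}\mathbf e_y$. Expanding in $\mathbf C$-orthonormal eigenvectors, dropping zero terms and merging equal poles gives

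$$\frac{H_y(s)}{H_p(s)}=\sum_{k=1}^m\frac{\pi_k}{s+a_k},\qquad \pi_k>0,\quad \alpha_y\le a_1<\dots<a_m.$$

This function equals 1 at $s=0$. It changes sign between consecutive poles, so its $m-1$ zeros $-b_k$ satisfy $a_k<b_k<a_{k+1}$. With $b_m=\infty$, it therefore equals $\prod_k(1+s/b_k)/(1+s/a_k)$. This is the transform (3) of the full profile $\eta_y=\sum_k\mathbf 1_{[a_k,b_k)}$, and

$$\eta_y\le\mathbf 1_{[\alpha_y,\infty)}. \tag{5}$$

Take $\xi^x=\sum_{y\in P(x)}\eta_y$, with the zero profile at the root. □

The next lemma relates the profile of one node to the delays elsewhere in the tree.

LEMMA 2. *If $\xi^x$ is not identically zero on $(0,\theta)$, then*

$$\Pr\bigl(X[\xi^x\mathbf 1_{(0,\theta)}]+\mathrm{Exp}(\theta)>D\bigr)\le\tfrac12.$$

PROOF. By (5), some $y\in P(x)$ has $\alpha_y<\theta$. Choose the one farthest from the root, and let $p$ be its parent. The profiles $\eta$ of the later nodes of $P(x)$ vanish on $(0,\theta)$. Hence

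$$\xi^x\mathbf 1_{(0,\theta)}+\mathbf 1_{[\theta,\infty)}\le\xi^p+\mathbf 1_{[\alpha_y,\infty)}.$$

It suffices to prove the bound for $X[\xi^p]+\mathrm{Exp}(\alpha_y)$.

Let $\phi\ge0$ be an eigenvector for $\alpha_y$ with $\phi^{\mathsf T}\mathbf C\mathbf 1=1$. Then $\bar v=\phi^{\mathsf T}\mathbf C\mathbf v$ is a convex combination of node voltages, so $\bar v(D)\ge1/2$. By (4), $R_y^{-1}\phi_y=\phi^{\mathsf T}\mathbf G\mathbf 1=\alpha_y$, and therefore

$$\bar v'=\alpha_y(v_p-\bar v),\qquad \bar v(0)=0.$$

Thus $\bar v$ is the distribution function of $X[\xi^p]+\mathrm{Exp}(\alpha_y)$. □

We also need a compound Poisson form. For a full profile $\xi$ and $u>0$, let $\theta(u)$ be the least $\theta$ with $\int_0^\theta\xi(\rho)\,d\rho/\rho=u$. Put $\tau(u)=1/\theta(u)$. The function $\tau$ is bounded, nonincreasing and left-continuous. In distribution,

$$X[\xi\mathbf 1_{(0,\theta(u))}]=\sum_{k=1}^{N}\tau(U_k)E_k, \tag{6}$$

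where $N$ is Poisson with mean $u$, the $U_k$ are uniform on $(0,u)$, the $E_k$ are $\mathrm{Exp}(1)$, and all are independent. Indeed, the transform of the right side is $\exp\bigl(-\int_0^u\frac{s}{\theta(u')+s}\,du'\bigr)$, and the substitution $du'=\xi(\rho)\,d\rho/\rho$ turns it into (3). The mean of (6) is $\int_0^u\tau$.

### Proof of Theorem 1

Lemma 3 bounds the slow part of a profile, and Lemma 4 handles the fast part.

LEMMA 3. *The function $\tau$ of the profile $\xi^x$ satisfies $\int_0^{\ln2}\tau\le D/(2\ln2)$.*

PROOF. Scale time so that $D=1$. The profile $\mathbf 1_{[\ln2,\infty)}$ has the function $\tau^*(u)=e^{-u}/\ln2$, whose integral over $(0,\ln2)$ is $1/(2\ln2)$. Put $\Delta(u)=\int_0^u(\tau-\tau^*)$, and suppose that $\Delta(\ln2)>0$.

Let $u$ maximize $\Delta$ on $[0,\ln2]$. Then $u>0$ and $\Delta(u)>0$. The left derivative of $\Delta$ at $u$ is nonnegative, so $\tau(u)\ge\tau^*(u)$. Both functions are nonincreasing, so on $(0,u]$ both are at least $\tau^*(u)\ge1/(2\ln2)>1/2$.

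For $0<b\le1$, the function $f(z)=e^{-b/z}$ is increasing. It is concave on $[1/2,\infty)$, because $f''(z)=b(b-2z)z^{-4}e^{-b/z}$. Therefore

$$\int_0^u\bigl(f(\tau)-f(\tau^*)\bigr)\ge\int_0^u g\cdot(\tau-\tau^*),\qquad g=f'\circ\tau. \tag{7}$$

The function $g$ is nondecreasing, bounded, and bounded away from zero. Write $g=\int_0^\infty\mathbf 1_{\{g>c\}}\,dc$. Each nonempty set $\{g>c\}$ is an interval with endpoints $u_c$ and $u$, and it contributes $\Delta(u)-\Delta(u_c)\ge0$. For all small $c$, the contribution is $\Delta(u)>0$. So the right side of (7) is positive.

Let $Y\ge0$ be independent of $U_1$ and $E_1$. Conditioning on $Y$, and taking $b=1-Y$ when $Y<1$, gives

$$\Pr\bigl(Y+\tau(U_1)E_1>1\bigr)\ge\Pr\bigl(Y+\tau^*(U_1)E_1>1\bigr).$$

The inequality is strict if $\Pr(Y<1)>0$.

Now let $E_0$ be a further $\mathrm{Exp}(1)$ variable. Condition on $N$ in (6), replace the summands one at a time, and finally use $\tau(u)\ge\tau^*(u)$. The comparison is strict when $N=1$, so

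$$\Pr\Bigl(\tau(u)E_0+\sum_{k=1}^N\tau(U_k)E_k>1\Bigr)>\Pr\Bigl(\tau^*(u)E_0+\sum_{k=1}^N\tau^*(U_k)E_k>1\Bigr).$$

By (6), the variable on the right has profile $\mathbf 1_{[\ln2,\infty)}$. It is $\mathrm{Exp}(\ln2)$, so the right side equals $1/2$. The left side is at most $1/2$ by Lemma 2 with $\theta=\theta(u)$. This is a contradiction. □

LEMMA 4. *Let $\xi$ be a full profile that vanishes on $(0,\theta)$. Let $V=X[\xi]$ and $\mu=\mathbb EV$. Let $B$ be uniform on $\{0,1\}$ and $E$ be $\mathrm{Exp}(1)$, with $V,B,E$ independent. Then*

$$\Pr(V>\mu)\le\tfrac12\le\Pr(V+BE/\theta>\mu).$$

PROOF. Scale time so that $\theta=1$. In this proof, $z=x+iy$ is a complex variable.

*Step 1: an inversion formula.* For $z\notin[1,\infty)$, put

$$\psi(z)=\int_1^\infty\xi(\rho)\Bigl(\frac1{\rho-z}-\frac1\rho\Bigr)d\rho-\mu z.$$

Then $\psi(0)=\psi'(0)=0$. Define

$$V_1=V,\qquad V_2=V+BE,\qquad L_1(z)=\log z,\qquad L_2(z)=\log z-\tfrac12\log(1-z),$$

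with principal logarithms. Each $M_k(z)=\mathbb Ee^{zV_k}$ extends to a rational function that vanishes at infinity and has all its poles in $[1,\infty)$. By (3) and the identity $\mathbb Ee^{zBE}=(2-z)/(2-2z)$,

$$e^{-\mu z}M_k(z)/z=e^{\psi(z)}L_k'(z).$$

By Laplace inversion, $\Pr(V_k>\mu)$ is minus the sum of the residues of this function in $[1,\infty)$.

Take a path $\Gamma$ that starts in $(0,1)$ and runs through the upper half-plane, with $x\to+\infty$ and $y$ bounded. Together with its reversed mirror image, it encloses these poles clockwise. The integrand decays exponentially in $x$, so

$$\Pr(V_k>\mu)=\frac1\pi\operatorname{Im}\int_\Gamma e^\psi L_k'\,dz.$$

Integrate by parts. The boundary term at the start is real, and the one at infinity is zero. Hence

$$\Pr(V_k>\mu)=\frac1\pi\operatorname{Im}I_k,\qquad I_k=-\int_\Gamma L_k\,\psi'e^\psi\,dz. \tag{8}$$

The new integrand is real on $(0,1)$ and tends to zero at 0. We may therefore start $\Gamma$ at 0 without changing $\operatorname{Im}I_k$. By Cauchy's theorem, $I_k$ is then the same for all such paths from 0.

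*Step 2: the choice of path.* For $x\ge0$ and $y>0$, put

$$h(x,y)=-\operatorname{Im}\psi(z)=y\bigl(\mu-J(x,y)\bigr),\qquad J(x,y)=\int_1^\infty\frac{\xi(\rho)\,d\rho}{|\rho-z|^2}.$$

For fixed $x$, we have $\partial_yJ<0$, and $J\to0$ as $y\to\infty$. So $h>0$ exactly on a half-line of values of $y$. On that half-line, $\partial_yh>0$ and $h$ increases from 0 to $\infty$.

For $\epsilon>0$, the equation $h=\epsilon$ thus defines a smooth function $y_\epsilon(x)>0$ on $x\ge0$. This function is bounded, because $yJ\le\pi\max\xi$. Since $J(0,y)<\mu$ for all $y>0$, we also have $y_\epsilon(0)\to0$ as $\epsilon\to0$.

On the curve $z(x)=x+iy_\epsilon(x)$, write $\psi=w(x)-i\epsilon$ with $w$ real. The Cauchy–Riemann equations give $\operatorname{Re}\psi'=-\partial_yh<0$. From $w'=\psi'\cdot(1+iy_\epsilon')$ we get $1=w'\operatorname{Re}(1/\psi')$, and so $w'<0$. Moreover, $e^{w(x)}=e^{-\mu x}|M_1(z(x))|\to0$ as $x\to\infty$.

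Let $\Gamma$ be the segment from 0 to $iy_\epsilon(0)$ followed by this curve. The segment contributes $o(1)$ as $\epsilon\to0$. Therefore

$$\operatorname{Im}I_k=\lim_{\epsilon\to0}\operatorname{Im}(e^{i\epsilon}I_k)=\lim_{\epsilon\to0}\int_0^\infty\operatorname{Im}L_k(z(x))\,\bigl(-w'(x)\bigr)e^{w(x)}\,dx. \tag{9}$$

The weight $-w'e^w$ is positive, and its total mass $e^{w(0)}$ tends to 1.

*Step 3: the angles.* On the curve $x\ge0$, so $\operatorname{Im}L_1=\arg z\le\pi/2$. By (8) and (9), $\Pr(V_1>\mu)\le1/2$.

If $|z-1|\le1$, then $|\rho-z|\le\rho$ for all $\rho\ge1$, which gives $J\ge\mu$ and $h\le0$. Hence $|z-1|>1$ on the curve. Consider the triangle with vertices $0,1,z$, and let $\sigma_0$ and $\sigma_1$ be its angles at 0 and 1. The side opposite 0 is longer than the side opposite $z$, so $\sigma_0>\pi-\sigma_0-\sigma_1$. Thus

$$\operatorname{Im}L_2=\sigma_0+\sigma_1/2>\pi/2.$$

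By (8) and (9), $\Pr(V_2>\mu)\ge1/2$. □

PROOF OF THEOREM 1. Apply the first inequality of Lemma 4 to $\xi^x$, with $\theta$ small. It gives $v_x(T_x)\ge1/2$, so $d_x\le T_x$.

For the other inequality, let $\theta=\theta(\ln2)$ for the profile $\xi^x$. Write $X[\xi^x]=Z+V$, where

$$Z=X[\xi^x\mathbf 1_{(0,\theta)}],\qquad V=X[\xi^x\mathbf 1_{[\theta,\infty)}].$$

In the form (6) of $Z$, we have $\Pr(N\ge1)=1/2$ and $\tau(U_k)\ge1/\theta$. So $Z$ is stochastically at least $BE/\theta$. Lemma 4 gives $\Pr(Z+V>\mathbb EV)\ge1/2$, and hence $\mathbb EV\le d_x$. Lemma 3 gives $\mathbb EZ\le D/(2\ln2)$. Since $T_x=\mathbb EV+\mathbb EZ$, the theorem follows. □

### Limit Circuits

Both examples prescribe segment resistances and pin capacitances. In a given technology, we obtain the resistances by choosing the lengths. Each segment may be cut into any fixed number of equal unisegments. Each pin gets its prescribed capacitance divided by a small $\delta>0$, whether it drives or receives. After a change of time unit, which does not affect fidelity ratios, the pins have their prescribed capacitances and all wire capacitances are multiplied by $\delta$.

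We use the following consequence of the continuity theorem for Laplace transforms. Suppose that $H_x(s)\to\mathbb Ee^{-sX}$ for all $s>0$, and that

$$\Pr(X\le m-\epsilon)<\tfrac12<\Pr(X\le m+\epsilon)\quad\text{for all }\epsilon>0. \tag{10}$$

Then $d_x\to m$.

Formulas (1) and (2) are continuous in nonnegative resistances and capacitances. As $\delta\to0$, both delays at every pin therefore converge to those of the RC tree whose wires are pure resistors. We take this limit first and then let $\gamma\to\infty$. The number of wiresizing solutions is finite and does not depend on $\delta$ or $\gamma$. So strict inequalities between limiting delays hold for all solutions at once when $\gamma$ is large and $\delta$ is then small.

### Proof of Theorem 2

(a) For each active source, every leaf of the RC tree is a sink. By Lemma 1, the quantity $D$ of Theorem 1 is the 50% delay of some sink. For every solution $\mathcal W$, Theorem 1 now gives

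$$d(\mathcal W^*)\le T(\mathcal W^*)\le T(\mathcal W)\le\kappa\,d(\mathcal W).$$

(b) Use the net of Figure 1 with $\max(0,\kappa-\varepsilon)<a<\kappa$. Let $G_K$ be the average of $K$ independent $\mathrm{Exp}(1)$ variables.

Consider a ladder whose value at its current width is $b$, with no wire capacitance. By (1), the admittance at its $j$th sink lies between $s\gamma^{-j}$ and $s\sum_{k\ge j}\gamma^{-k}$. As $\gamma\to\infty$, its load on the rest of the net thus vanishes. Its factor in (1) tends to $(1+sb/K)^{-K}$, the transform of $bG_K$, and its contribution to (2) tends to $b$.

The resistance from any step source to $N_1$ is at most $q/\gamma$, and the total capacitance stays bounded. Hence the transfer function to $N_1$ tends to 1, and the Elmore delay to $N_1$ tends to 0.

*The Elmore optimum.* If ladder 1 has width $W_1$ throughout, the Elmore delay to $A_1$ tends to $a$, whatever the source and the other widths. For large $\gamma$ and small $\delta$, all sinks of ladder 1 then have Elmore delay below $\kappa$.

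In every solution, the Elmore delay to $A_2$ is at least $\kappa$. Indeed, segment $N_1P$ contributes at least $1/(2\ln2)$, and ladder 2 contributes at least 1.

Suppose that some unisegment of ladder 1 is wider than $W_1$ in $\mathcal W^*$. Narrow all of ladder 1 to $W_1$. Its capacitance strictly decreases, since $c_0>0$. The driver resistances are positive, so every Elmore delay to a sink outside ladder 1 strictly decreases. The delays to sinks of ladder 1 are now below $\kappa\le T(\mathcal W^*)$. This contradicts optimality.

Thus ladder 1 has width $W_1$ in every Elmore-optimal solution. The limiting response at $A_1$ in such a solution is the distribution of $aG_K$.

*The maximum-width solution.* Give every unisegment width $W_r$. The limiting transfer functions to $Q$ and $P$ are

$$\frac1{1+s/\ln2}\qquad\text{and}\qquad\frac{1+s/(2\ln2)}{1+s/\ln2}.$$

With $B$ and $E$ as in Lemma 4, the limiting responses at $A_1$, $Q$ and $A_2$ are the distributions of

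$$(a/\omega)G_K,\qquad E/\ln2,\qquad G_K+BE/\ln2.$$

The delays to the other sources tend to zero. Every remaining sink precedes $A_1$, $Q$ or $A_2$ and has no larger delay.

Finally, let $K\to\infty$, so that $G_K\to1$ in probability. By (10), the three medians tend to $a/\omega<1$, to 1 and to 1. For the third, note that $1+BE/\ln2$ has an atom of mass $1/2$ at 1 and a positive density above 1. The median of $aG_K$ tends to $a$.

Choose $K$ large, then $\gamma$ large, then $\delta$ small. The fidelity ratio of every Elmore-optimal solution then exceeds $\kappa-\varepsilon$. □

### Proof of Theorem 3

(a) Fix a solution $\mathcal W$ and a source $N_i$, and let $N_m$ be its slowest sink. The hypothesis gives

$$\Bigl(\sum_j\lambda^{ij}\Bigr)d^{im}\le\frac1\beta\lambda^{im}d^{im}\le\frac1\beta\sum_j\lambda^{ij}d^{ij}.$$

Apply Theorem 1 with $D=d^{im}$, and sum over all pairs with their weights. This yields

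$$d(\mathcal W^*)\le T(\mathcal W^*)\le T(\mathcal W)\le\Bigl(1+\frac1{2\beta\ln2}\Bigr)d(\mathcal W).$$

(b) In the limit, the pins $N_1,\dots,N_{n-1}$ merge into one node without capacitance. Equations (1) and (2) give the transfer functions and Elmore delays of Table I. The response in the first row is

$$1-\frac{1}{1+R}\,e^{-t/(1+R)}\qquad(t\ge0).$$

It satisfies (10) with the listed median for every $R\le1$, including the median 0 at $R=1$. The other two responses are exponential.

The limiting Elmore objective depends only on $R$, and it is strictly increasing in $R$. For large $\gamma$ and small $\delta$, every Elmore-optimal solution therefore has $R=1/\omega$. The minimum-width solution has $R=1$.

The three rows of Table I contain $(n-1)(n-2)$, $n-1$ and $n-1$ pairs. The ratio of the average 50% delays of the two solutions thus tends to

$$\frac{(n-2)\varphi(\omega)+(2+1/\omega)\ln2}{3\ln2}.$$

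The function $(1+R)\ln\frac2{1+R}$ is strictly decreasing on $[0,1]$, so $\varphi(\omega)<\ln2$. The limit is therefore strictly greater than $n\varphi(\omega)/(3\ln2)$.

(c) Take the same bus with $n=3$ and with $N_1$ as the only source. Set $\lambda^{12}=1-\beta$ and $\lambda^{13}=\beta$. As in (b), every Elmore-optimal solution has $R=1/\omega$. Its ratio to the minimum-width solution tends to

$$\frac{(1-\beta)\varphi(\omega)+\beta(1+1/\omega)\ln2}{2\beta\ln2}>\frac{\varphi(\omega)}{2\beta\ln2}.\qquad\square$$
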